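# Exponentially Slow Mixing of Projected Langevin Monte Carlo with Non-Euclidean Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Daeijavad and Asoodeh bounded the convergence rate of projected Langevin Monte Carlo (P-LMC) by the contraction coefficient of one Gaussian step. Their proof is valid whichever norm defines the projection. For the Euclidean norm, exponentially better bounds are known. We ask how much improvement is possible for other strictly convex norms. First, no dimension-free improvement of their total variation rate is possible, for any step size, smoothness and diameter, even over norms arbitrarily close to the Euclidean one. Next, take the zero potential, and let $r$ be the ratio of the diameter to the noise level. In each fixed dimension $d\ge3$, the worst-case mixing time over convex domains is $\Theta(r^2)$ for inner-product norms and $\exp(\Theta(r))$ for every other strictly convex norm. For the $\ell_p$ norm with $1<p<\infty$ and $p\ne2$, it is $\exp(\Theta(r^2))$ once $d\ge r^2$. For $2<p\le3$, it is $\exp(\Theta(r\min\{r,\sqrt d\}))$ for all $d\ge3$.**

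## I. Introduction

Langevin Monte Carlo approximates a Gibbs measure $\pi\propto e^{-u}$ by alternating gradient steps with Gaussian noise. Under a convex constraint, each iterate is then replaced by the nearest feasible point [7]. The same recursion describes noisy gradient descent in differential privacy. The word "nearest" refers to a norm, which we leave free.

**Definition 1.** *Let $\|\cdot\|$ be a strictly convex norm on $\mathbb R^d$, and let $\mathcal K$ be compact and convex with Euclidean diameter at most $D$. Write $\Pi_{\mathcal K}(z)$ for the unique minimizer of $\|z-x\|$ over $x\in\mathcal K$. P-LMC with potential $u=\sum_iu_i$ and step size $\eta$ is the chain*

$$X_{k+1}=\Pi_{\mathcal K}\big[\psi_{B_k}(X_k)+\sqrt{2\eta}\,Z_k\big],\qquad \psi_B(x)=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x),\tag{1}$$

*where the batches $B_k$ are i.i.d. and the $Z_k$ are independent standard Gaussian vectors.*

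Let $\mu_k$ be the law of $X_k$ and $Q$ the standard Gaussian tail function. Set

$$r=\frac{D}{\sqrt{2\eta}},\qquad \theta(r)=1-2Q(r/2).$$

For $M$-smooth $u_i$, Daeijavad and Asoodeh [1] proved that

$$\mathsf{TV}(\mu_k,\pi^\eta)\le\theta\big((1+\eta M)r\big)^k,\tag{2}$$

where $\pi^\eta$ is the stationary distribution. They state (2) for the Euclidean norm, but their argument covers Definition 1. Indeed, for a given batch, two states produce Gaussians whose means differ by at most $(1+\eta M)D$, and no subsequent map increases total variation (TV). This contraction also gives existence and uniqueness of $\pi^\eta$.

The resulting mixing bound is exponential in $r^2$ even when $u=0$. With Euclidean projection, the true order is then $r^2$ [4]. It is natural to ask whether (2) is wasteful, or whether it is the right answer in the generality of its proof.

### A. Contribution

We prove three results.

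1. The rate in (2) is optimal for all $\eta$, $M$ and $D$ if the dimension is unrestricted and the norm may differ from the Euclidean one by any factor $1+\delta>1$ (Theorem 1).
2. For $u=0$ and fixed $d\ge3$, the exponent $r^2$ can be lowered to order $r$. It can be lowered further if and only if the norm comes from an inner product (Theorem 2).
3. For $u=0$ and each $\ell_p$ norm with $p\in(1,\infty)\setminus\{2\}$, the exponent has order $r^2$ when $d\ge r^2$. For $2<p\le3$ we determine its order in every dimension $d\ge3$ (Theorem 3).

All our exponential lower bounds use non-Euclidean projections, so they are consistent with [3], [4].

### B. Related Works

Altschuler and Talwar [4] settled the Euclidean convex case using privacy amplification by iteration [6]. Bravo et al. [5] allowed gradient maps with a general modulus of continuity. For smooth non-convex potentials with $\eta M>0$ fixed, Daeijavad and Asoodeh [3] recently obtained the sharp Euclidean exponent $((1+\eta M)^2-1)r^2/8$. All these arguments use non-expansiveness of the projection. Closest to Theorem 1 is [2, Remark 2]. It shows that the one-step coefficient can be matched asymptotically, and notes that this does not settle the multi-step bound.

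In dimension at least three, non-expansiveness of all nearest-point maps characterizes inner-product norms [9]. This shows that the proofs above fail for other norms, but not that the chain is slow. Our starting point is the related theorem of Kakutani [8].

Oblique reflection is known to produce motion along a boundary; see, e.g., [12], [13]. Here the norm dictates the reflection directions, and we must find a convex domain that traps the chain. Our treatment of corners borrows the power-type harmonic functions of [10] and parallels the boundary property in [11]. Lemma 1 is standard drift analysis [14].

**TABLE I.** Worst-case mixing times for large $r$.

| Ref | Projection norm | Potential | Dimension | Mixing time |
|---|---|---|---|---|
| [4] | Euclidean | convex, smooth | any | $\Theta(r^2)$ |
| Proof in [1] | any | $0$ | any | $e^{O(r^2)}$ |
| Theorem 2 | not inner-product | $0$ | fixed $d\ge3$ | $e^{\Theta(r)}$ |
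| Theorem 3 | $\ell_p$, $p\ne2$ | $0$ | $d\ge r^2$ | $e^{\Theta(r^2)}$ |
| Theorem 3 | $\ell_p$, $2<p\le3$ | $0$ | $3\le d\le r^2$ | $e^{\Theta(r\sqrt d)}$ |

### C. Notation and Definitions

The Euclidean norm is $|\cdot|$, and smoothness refers to it. Projection norms are always strictly convex. Positive constants $c,C$ may change from line to line. We define

$$T_{mix}=\min\Big\{k:\sup_{\mu_0}\mathsf{TV}(\mu_k,\pi^\eta)\le\tfrac14\Big\}.$$

For a given norm on $\mathbb R^d$, let $T^*(r)$ be the supremum of $T_{mix}$ over the sets $\mathcal K$ in Definition 1, with $u=0$. In all proofs we rescale space so that the noise is standard and the diameter bound is $r$. We use three elementary facts.

- **(P1)** If $x\in\mathcal K$, then $\|x+z-\Pi_{\mathcal K}(x+z)\|\le\|z\|$. Hence $\|\Pi_{\mathcal K}(x+z)-x\|\le2\|z\|$.
- **(P2)** If closed convex sets $\mathcal K_j$ converge to a nonempty set $\mathcal K$ in the Kuratowski sense and $z_j\to z$, then $\Pi_{\mathcal K_j}(z_j)\to\Pi_{\mathcal K}(z)$. Indeed, the sequence is bounded and each cluster point is a nearest point.
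- **(P3)** If $\mathcal K=-\mathcal K$, then $\Pi_{\mathcal K}$ is odd. If each $\psi_B$ is also odd, then $\pi^\eta$ is symmetric, by uniqueness.

Complete proofs are in the appendices.

## II. Optimality of the One-Step Rate

If $\Pi_{\mathcal K}$ could be any map, a sign test with two outputs would attain the rate in (2). A nearest-point map onto a convex set can imitate this test.

**Theorem 1.** *Let $\eta,D>0$, $M\ge0$ and $\delta\in(0,1)$. There are a dimension $d$, a strictly convex norm with $|x|\le\|x\|\le(1+\delta)|x|$, a polytope $\mathcal K$ of diameter at most $D$, and an initial point such that P-LMC with the single potential $u(x)=-M|x|^2/2$ satisfies*

$$\mathsf{TV}(\mu_k,\pi^\eta)\ge\frac12\Big[(1-\delta)\,\theta\big((1+\eta M)r\big)\Big]^k\qquad\text{for all }k\ge0.$$

*Proof sketch:* The polytope is a thin needle, and the norm contains a small sheared $\ell_\infty$ term. One end of the needle can absorb part of the largest noise coordinates, and the other end part of the smallest. Gaussian extremes fluctuate very little. With suitable parameters, the sign of the axial coordinate therefore decides which end is nearer. ∎

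Taking $M=0$ shows that the convex rate $\theta(r)$ of [1, Theorem 3] is optimal in the same sense.

## III. Mixing Time in Fixed Dimension

In a fixed normed space, the projection moves the iterate by at most a constant multiple of the noise. This permits an improvement of (2).

**Proposition 1.** *Scale the norm so that $|\cdot|\le\|\cdot\|$. Suppose that $|\nabla u_i|\le G$ on $\mathcal K$, and set $\rho=4\,\mathbb E\|Z\|+G\sqrt{\eta/2}$. Then $\log T_{mix}\le C\rho(r+\rho)$, with $C$ universal.*

For a fixed norm, domain and smooth potential, the exponent is thus $O(\eta^{-1/2})$ as $\eta\to0$, whereas (2) gives $O(\eta^{-1})$. To show that this is sharp, we use the following classical result.

**Proposition 2** (Kakutani [8])**.** *Suppose that every two-dimensional subspace of a real normed space of dimension at least three is the range of a linear projection of norm one. Then the norm comes from an inner product.*

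**Theorem 2.** *Fix $d\ge3$ and a strictly convex norm on $\mathbb R^d$. As $r\to\infty$, with constants depending on the norm,*

$$T^*(r)=\begin{cases}\Theta(r^2),&\text{if the norm comes from an inner product},\\ \exp(\Theta(r)),&\text{otherwise}.\end{cases}$$

*Proof sketch:* In the second case, Proposition 2 yields a triangular prism whose three reflection directions are linearly independent. In equilibrium their transverse components cancel, so their axial components cannot. The walk therefore drifts along the prism. Negating the cross-section reverses the drift. The convex hull of two distant, opposite cross-sections then has a trap at each end. ∎

## IV. Mixing Time for $\ell_p$ Projections

We now track the dimension for a standard family of norms.

**Theorem 3.** *Let $1<p<\infty$ with $p\ne2$, and project in the $\ell_p$ norm on $\mathbb R^d$, $d\ge3$. There are $c,C,r_0>0$, depending only on $p$, such that for $r\ge r_0$:*

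1. *If $d\ge r^2$, then $cr^2\le\log T^*(r)\le Cr^2$.*
2. *If $p\le3$, then $\log T^*(r)\ge c\,r\min\{r,\sqrt d\}$.*
3. *If $p>2$, then $\log T^*(r)\le C\,r\min\{r,\sqrt d\}$.*

*Proof sketch:* We use a needle along the all-ones direction, with an asymmetric cross-section. The coordinate average acquires a drift because the second derivative of $|w|^p$ is not constant. Overcoming this drift requires an event of probability $e^{-cd}$. For $p>3$, a few large noise coordinates could undo the drift, so we modify the body to absorb them. ∎

## V. Discussion

The bound (2) treats the projection as arbitrary post-processing. Theorems 1 and 3 show that a substantial dimension-free improvement must use the geometry of the projection. Theorem 2 identifies that geometry in fixed dimension $d\ge3$: polynomial mixing on all convex domains characterizes inner-product norms among strictly convex ones. By Pinsker's inequality, the mixing lower bounds also hold for KL divergence at a small constant accuracy.

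Our results concern convergence to $\pi^\eta$, and we make no claim about its bias. The dimension in Theorem 1 is very large. We leave open the planar case, norms that are not strictly convex, and the sharp exponent in intermediate dimensions when $p<2$ or $p>3$.

## Appendix A: Proof of Theorem 1

**Construction.** Fix $0<R<r/2$ and $0<\tau<\min\{1,R\}$. We will choose constants $A,J$ depending on $R,\tau$, and then take $n$ large. Index the coordinates of $\mathbb R^{1+n}$ by $0,\dots,n$. Define $b_n\sim\sqrt{2\log n}$ by $nQ(b_n)=1$, and set

$$\epsilon=A/b_n,\qquad a=2R(1-\tau)\epsilon,\qquad \mathcal S=\Big\{y\in[0,a]^n:\sum_iy_i\le Ja\Big\}.$$

The domain and the norm are

$$\mathcal K=\operatorname{conv}\big((\{R\}\times(-\mathcal S))\cup(\{-R\}\times\mathcal S)\big),$$

$$\|w\|=|w|+\tfrac\delta2f(w),\qquad f(w)=\max_{i\ge1}|w_i+\epsilon w_0|.$$

The norm is strictly convex, and $f(w)\le2|w|$ for large $n$. Every $(t,y)\in\mathcal K$ has $|y|\le a\sqrt J=o(1)$, so the diameter is eventually at most $r$.

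Let $z^+=\max_{i\ge1}z_i$ and $z^-=\min_{i\ge1}z_i$. Call $z$ *typical* if:

- $|z^+-b_n|\le\tau\epsilon$ and $|z^-+b_n|\le\tau\epsilon$;
- $I^+=\{i\ge1:z_i>z^+-a\}$ and $I^-=\{i\ge1:z_i<z^-+a\}$ each have at most $J$ elements;
- $\sum_{i\ge1}z_i^2\ge n/4$.

Recall that $nQ(b_n+x/b_n)\to e^{-x}$. For a standard Gaussian vector, the first condition thus fails with limiting probability at most $2(e^{-\tau A}+\exp(-e^{\tau A}))$. When it holds, $|I^+|$ is at most the number of coordinates above $b_n-(1+2R)A/b_n$. That number has mean bounded in $n$, and $I^-$ is handled symmetrically. Choosing $A$ and then $J$, we make $Z$ typical with probability at least $1-\tau$ for large $n$. Set

$$\Omega=\{z\text{ typical}:(R+1)\tau\le z_0\le b_n\},\qquad \mathcal A=\{x\in\mathcal K:x_0\ge R-\tau\}.$$

**The projection maps $\Omega$ into $\mathcal A$.** Let $z\in\Omega$ and $\lambda_\pm=(1\pm t/R)/2$. The section of $\mathcal K$ at $x_0=t$ is $\lambda_-\mathcal S-\lambda_+\mathcal S$. Its coordinates lie in $[-\lambda_+a,\lambda_-a]$, and $\lambda_\pm a=a/2\pm(1-\tau)\epsilon t$. On this section we therefore have

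$$f(z-x)\ge\max\big\{z^+-\tfrac a2+\epsilon(z_0-\tau t),\ -z^--\tfrac a2-\epsilon(z_0-\tau t)\big\}.$$

Since $z^+-z^-\ge2a$, equality holds at the feasible point $y=\lambda_-a\mathbf 1_{I^+}-\lambda_+a\mathbf 1_{I^-}$. The first entry is the larger one, because $z^++z^-\ge-2\tau\epsilon$ and $z_0-\tau t\ge\tau$. So the minimum of $f(z-\cdot)$ over the section is affine in $t$, with slope $-\epsilon\tau$.

The Euclidean term is nearly constant on $\mathcal K$:

$$\big||z-x|-|z|\big|\le\frac{2\|z\|_\infty\|x\|_1+|x|^2}{|z|}=O(b_n/\sqrt n).$$

Hence the zeroth coordinate of $\Pi_{\mathcal K}(z)$ is $R-O(b_n^2/\sqrt n)$, uniformly on $\Omega$. This gives $\Pi_{\mathcal K}(\Omega)\subset\mathcal A$ for large $n$.

**Iteration.** The function $g_k(x)=\mathbb E_x\operatorname{sgn}((X_k)_0)$ is odd by (P3). Let $m_k=\inf_{\mathcal A}g_k$ and $U_k=\sup_{\mathcal K}|g_k|$, so that $m_0=U_0=1$. Put $s=(1+\eta M)R$ and $\Lambda=e^{s^2/2}$. With $\varphi$ the standard Gaussian density, define

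$$h_v(z)=\varphi(z-ve_0)-\varphi(z+ve_0)=2\varphi(z)e^{-v^2/2}\sinh(vz_0).$$

On $\{z_0>0\}$, the function $h_s$ has integral $\theta(2s)$, and $|h_v|\le\Lambda h_s$ whenever $|v|\le s$.

We have $g_{k+1}(x)=\mathbb E\,g_k(\Pi_{\mathcal K}((1+\eta M)x+Z))$. Replace the Gaussian mean by $ve_0$, where $v=(1+\eta M)x_0$, and restrict the integral to $\Omega\cup(-\Omega)$. For large $n$ this gives

$$\Big|g_{k+1}(x)-\int_\Omega g_k(\Pi_{\mathcal K}z)\,h_v(z)\,dz\Big|\le\alpha U_k,$$

where $\alpha=C\tau$ and $C$ depends only on $R$ and $\eta M$. After enlarging $C$, the same bound holds with $v=s$ for $x\in\mathcal A$, and $\int_\Omega h_s\ge\theta(2s)-\alpha$. Write $I_k=\int_\Omega g_k(\Pi_{\mathcal K}z)h_s(z)\,dz$. If $m_k>0$, then

$$I_k\ge(\theta(2s)-\alpha)m_k,\qquad m_{k+1}\ge I_k-\alpha U_k,\qquad U_{k+1}\le\Lambda I_k+\alpha U_k.$$

Take $\tau$ so small that $\alpha'=2\Lambda\alpha/(\theta(2s)-\alpha)$ lies in $(0,1/3]$. Suppose $0<U_k\le2\Lambda m_k$. Then $\alpha U_k\le\alpha'I_k$, and so

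$$m_{k+1}\ge(1-\alpha')I_k>0,\qquad U_{k+1}\le\tfrac43\Lambda I_k\le2\Lambda m_{k+1}.$$

By induction, $m_k\ge[(1-\alpha')(\theta(2s)-\alpha)]^k$. Since $\pi^\eta$ is symmetric, a start in $\mathcal A$ gives $\mathsf{TV}(\mu_k,\pi^\eta)\ge m_k/2$. It remains to take $R$ close to $r/2$ and then $\tau$ small. ∎

## Appendix B: Proof of Proposition 1

After rescaling, $|\psi_B(x)-x|\le\rho$, and $\rho>3$. By Markov's inequality, the symmetric set $\mathcal B=\{\|z\|\le\rho/2\}$ has Gaussian measure at least $1/2$. Thus, for every $v$,

$$\mathbb P(Z\in v+\mathcal B)=e^{-|v|^2/2}\,\mathbb E[\mathbf 1_{\mathcal B}(Z)\cosh\langle v,Z\rangle]\ge\tfrac12e^{-|v|^2/2}.$$

Fix $o\in\mathcal K$. Given a state $x$, let $y\in[x,o]$ be at distance $\min\{2\rho,|x-o|\}$ from $x$. With probability at least $\frac12e^{-9\rho^2/2}$, we have $\psi_B(x)+Z\in y+\mathcal B$. By (P1), the new state is then within $\rho$ of $y$, and hence within $\max\{|x-o|-\rho,\rho\}$ of $o$.

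After $m=\lceil r/\rho\rceil$ steps, two independent chains are therefore both within $\rho$ of $o$ with probability at least $e^{-C\rho^2m}$. Their next Gaussian means differ by at most $4\rho$, so they can be coupled to meet with probability at least $2Q(2\rho)$. Repeating this block gives $T_{mix}\le C(m+1)e^{C\rho^2(m+1)}$, which proves the claim. ∎

## Appendix C: Proof of Theorem 2

The following lemma turns a drift estimate into a mixing lower bound.

**Lemma 1.** *Let $u=0$ and $\mathcal K=-\mathcal K$. Let $t$ be a linear functional with maximum $R$ on $\mathcal K$, and put $H=R-t$. Suppose that $0<h<R$, $\lambda>0$, $C_0\ge1$, $N\ge1$, and*

$$\mathbb E_xe^{\lambda H(X_N)}\le e^{\lambda H(x)}+C_0\qquad\text{whenever }H(x)\le h.$$

*Then $T_{mix}\ge e^{\lambda h}/(4C_0)-1$.*

*Proof:* Start where $H=0$, and stop the chain $(X_{jN})_j$ when $H$ first exceeds $h$. Markov's inequality gives $\mathbb P(H(X_{jN})>h)\le(1+jC_0)e^{-\lambda h}$. By (P3), $\pi^\eta(H>h)\ge1/2$. Taking $j=T_{mix}$ yields $(1+jC_0)e^{-\lambda h}\ge1/4$. ∎

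**Inner-product norms.** Here $\Pi_{\mathcal K}$ is non-expansive in $\|\cdot\|$, and the shift argument of [4], [6] applies. Run two chains $X,Y$ with common noise, adding $(X_j-Y_j)/(k-j)$ to the noise of $Y$ at each step $j<k$. Inductively, $\|X_j-Y_j\|\le(1-j/k)\|X_0-Y_0\|$. So $X_k=Y_k$, and each shift has length at most $Cr/k$. The chain rule for KL divergence and Pinsker's inequality bound the TV distance between the two unshifted laws by $Cr/\sqrt k$. Hence $T^*(r)=O(r^2)$.

On a segment of length $r$, the chain is a clipped Gaussian random walk. By Kolmogorov's maximal inequality, it travels from an endpoint to the midpoint within $k$ steps with probability at most $Ck/r^2$. Hence $T^*(r)=\Omega(r^2)$.

**Other norms.** The upper bound is Proposition 1. We prove the lower bound in four steps.

*Step 1: A triangular prism.* Apply Proposition 2 to the dual norm. It gives a plane $\mathcal F$ that is not the range of a linear projection of dual norm one. Let $\mathcal E=\mathcal F^\perp$. If $\Pi_{\mathcal E}$ were linear, then $I-\Pi_{\mathcal E}$ would be a norm-one projection with kernel $\mathcal E$. Its transpose would contradict the choice of $\mathcal F$.

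Let $P$ be the restriction of $\Pi_{\mathcal E}$ to $\mathcal F$. Since $\Pi_{\mathcal E}(x+w)=x+P(w)$ for $x\in\mathcal E$, the map $P$ is not linear. It does satisfy $P(\lambda w)=\lambda P(w)$ for all real $\lambda$, and $|P(w)|\le C|w|$. So there are pairwise linearly independent $w_1,w_2,w_3\in\mathcal F$ with

$$w_1+w_2+w_3=0,\qquad P(w_1)+P(w_2)+P(w_3)\ne0.\tag{3}$$

The quotient norm $\|w\|_{\mathcal F}=\|w-P(w)\|$ is strictly convex. Let $n_i$ be an outer normal of its unit ball at $w_i/\|w_i\|_{\mathcal F}$. Normals at distinct boundary points of a strictly convex planar body are distinct and occur in the same cyclic order as the points. The directions $w_1,-w_3,w_2,-w_1,w_3,-w_2$ are in cyclic order, so $-n_3$ is a positive combination of $n_1$ and $n_2$. Consequently,

$$\mathcal T=\{y\in\mathcal F:\langle n_i,y\rangle\le1,\ i=1,2,3\}$$

is a triangle.

For $y$ in the interior of side $i$, let $\mathcal W(y)=\mathbb R_+w_i$. At the vertex of sides $i$ and $j$, let $\mathcal W(y)=\mathbb R_+w_i+\mathbb R_+w_j$. Let $L\ge1$, and suppose $y$ is the $\|\cdot\|_{\mathcal F}$-nearest point of $L\mathcal T$ to $z\notin L\mathcal T$. By separation, some outer normal of $L\mathcal T$ at $y$ is a normal of the unit ball in the direction $z-y$. The cyclic order then gives $z-y\in\mathcal W(y/L)$.

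The projection of $x+z$, with $x\in\mathcal E$ and $z\in\mathcal F$, onto the prism $\mathcal E+L\mathcal T$ is $x+P(z-y)+y$. For the chain on this prism, the $\mathcal F$-component $Y_k$ is therefore a Markov chain. It is a strict TV contraction, by the argument for (2). The $\mathcal E$-component has increments

$$Z_k^{\mathcal E}+P(W_k),\qquad\text{where }W_k=Y_k+Z_k^{\mathcal F}-Y_{k+1}\text{ and }|W_k|\le C|Z_k|.$$

*Step 2: The prism chain drifts.* Let $(Y,Y',W)$ describe one stationary step, so that $\mathbb EW=0$. We show that $v=\mathbb EP(W)$ is nonzero for large $L$. By (3), there are vectors $b,b'$ such that $f(w)=\langle b,P(w)\rangle-\langle b',w\rangle$ satisfies $f(w_i)=1$ for all three $i$. Also $|f(w)|\le C_f|w|$. It suffices to prove $\mathbb Ef(W)>0$.

We first construct a function $V$, harmonic near $\mathcal T$, with

$$f(w)-\langle\nabla V(y),w\rangle\ge c|w|\qquad\text{for }y\in\partial\mathcal T,\ w\in\mathcal W(y).\tag{4}$$

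Identify $\mathcal F$ isometrically with $\mathbb C$. For each vertex $o$, choose:

- $\alpha_o\in\mathbb C$ with $\operatorname{Re}(\alpha_ow)\le-(C_f+1)|w|$ on the pointed cone $\mathcal W(o)$;
- $\beta_o>0$ so small that $\operatorname{Re}(\alpha_oe^{\mathrm i\vartheta}w)\le0$ on $\mathcal W(o)$ for $|\vartheta|\le2\beta_o$;
- a unit complex number $\zeta_o$ with $\operatorname{Re}(\zeta_o(y-o))\ge0$ on $\mathcal T$.

For $A>0$, the principal branch of

$$g_o(y)=\alpha_o\big(1+A\zeta_o(y-o)\big)^{-\beta_o}$$

is holomorphic near $\mathcal T$. It satisfies $g_o(o)=\alpha_o$, and $\operatorname{Re}(g_o(y)w)\le0$ for $y\in\mathcal T$ and $w\in\mathcal W(o)$. As $A\to\infty$, it tends to zero uniformly on the closed side opposite $o$.

Let $V$ be the real part of a primitive of $\sum_og_o$. Then $\langle\nabla V(y),w\rangle=\sum_o\operatorname{Re}(g_o(y)w)$. On side $i$, with $w=w_i$, two terms are non-positive and the third tends to zero, while $f(w_i)=1$. At a vertex, one term is at most $-(C_f+1)|w|$ and the other two are $o(1)|w|$. So (4) holds for a large fixed $A$.

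Multiply $V$ by a smooth, compactly supported cutoff equal to one near $\mathcal T$, and put $V_L=L\,V(\cdot/L)$. Its second and third derivatives are $O(L^{-1})$ and $O(L^{-2})$. Taylor's formula and harmonicity give

$$\mathbb EV_L(Y+Z^{\mathcal F})=\mathbb EV_L(Y)+O(L^{-2}),$$

$$\mathbb EV_L(Y'+W)=\mathbb EV_L(Y')+\mathbb E\langle\nabla V(Y'/L),W\rangle+O(\mathbb E|W|^2/L).$$

The left sides are equal, and $Y,Y'$ have the same law. Moreover, $|W|\le C|Z|$ implies $\mathbb E|W|^2\le\sqrt L\,\mathbb E|W|+C/L$. Together with (4), this yields

$$\mathbb Ef(W)\ge(c-CL^{-1/2})\,\mathbb E|W|-CL^{-2}.$$

Stationarity also gives

$$2=\mathbb E|Y'+W|^2-\mathbb E|Y'|^2\le CL\,\mathbb E|W|+C/L.$$

For large $L$ we thus have $\mathbb E|W|\ge c/L$ and $\mathbb Ef(W)>0$. Fix such an $L$.

*Step 3: A bounded cross-section.* Let $e=v/|v|$. For any vector $x$, write $x'$ for its orthogonal projection onto $\mathcal E'=\mathcal E\cap e^\perp$. Consider the cylinder

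$$\mathcal C=\mathbb Re+\mathcal S,\qquad\mathcal S=\{x\in\mathcal E':|x|\le\rho\}+L\mathcal T,$$

and the wall $\Gamma=\{x\in\mathcal S:|x'|=\rho\}$, which is empty if $d=3$. Constants in this step do not depend on $\rho$ until $\rho$ is fixed.

The $\mathcal S$-component of the chain on $\mathcal C$ is again a strict TV contraction. Call its stationary law $\nu$. By convexity, a cylinder step and a prism step with the same input coincide if either one ends with $|x'|<\rho$.

For the prism chain, $\chi(y)=\sum_{k\ge0}(\mathbb E_yP(W_k)-v)$ converges uniformly, and $|\chi|\le C_\chi$. Put $m(x+y)=x+\chi(y)$ for $x\in\mathcal E$ and $y\in L\mathcal T$. Under a prism step from any state, $m$ has mean increment exactly $v$. Under either kind of step, its increment has length at most $C(1+|Z|)$. In particular, $m(X_k)'$ is a martingale for the prism chain.

Start with $|x'|\le\rho-2C_\chi-1$, and let $\tau$ be the first time the cylinder chain hits the wall. This is also the first time the prism chain has $|x'|\ge\rho$. Optional stopping and Fatou's lemma give, for large $\rho$,

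$$C\,\mathbb E\tau\ge(\rho-C_\chi)^2-(\rho-C_\chi-1)^2\ge\rho.$$

From a point $x$ of the wall, with probability at least $c$, the point $x+Z$ already lies in $\mathcal C$ and satisfies this starting condition. So the mean return time to $\Gamma$ is at least $c\rho$. Kac's inequality says that the integral of the mean return time over $\Gamma$ against $\nu$ is at most one. Hence $\nu(\Gamma)\le C/\rho$.

Now compare a stationary cylinder step with the corresponding prism step. By Cauchy–Schwarz,

$$\mathbb E_\nu\langle X_1-X_0,e\rangle=\mathbb E_\nu\langle m(X_1)-m(X_0),e\rangle\ge|v|-C\sqrt{\nu(\Gamma)}.$$

Fix $\rho$ so that this is positive. By uniform ergodicity of the cross-section chain, there is an $N$ with

$$\mathbb E_x\langle X_N-x,e\rangle\ge2\qquad\text{for all }x\in\mathcal C.\tag{5}$$

*Step 4: Two traps.* Let

$$\mathcal K_R=\operatorname{conv}\big((Re+\mathcal S)\cup(-Re-\mathcal S)\big),\qquad H(x)=R-\langle x,e\rangle.$$

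The cross-section at depth $H$ is $(1-\frac H{2R})\mathcal S-\frac H{2R}\mathcal S$. We claim that, for some $A\ge2$ and all $R$, the chain on $\mathcal K_R$ satisfies

$$\mathbb E_xH(X_N)\le H(x)-1\qquad\text{whenever }A\le H(x)\le R/A.\tag{6}$$

Otherwise, take counterexamples $(R_j,x_j)$ with $A_j\to\infty$. The translates $\mathcal K_{R_j}-\langle x_j,e\rangle e$ converge to $\mathcal C$. Along a subsequence, the translated starting points converge too. By (P2), the first $N$ iterates converge for every realization of the noise. By (P1), their displacements are dominated by $C\sum_{k<N}|Z_k|$. Dominated convergence then contradicts (5).

The same domination and (6) give $\mathbb E_xe^{\lambda(H(X_N)-H(x))}\le1-\lambda+C\lambda^2\le1$ in this range, for a small fixed $\lambda$. When $H(x)<A$, the quantity $\mathbb E_xe^{\lambda H(X_N)}$ is bounded by a constant. Lemma 1 with $h=R/A$ gives $T_{mix}\ge e^{cR}$ for large $R$. Since $\mathcal K_R$ has diameter at most $2R+C$, the proof is complete. ∎

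## Appendix D: Proof of Theorem 3

Constants here depend only on $p$ unless stated otherwise. The bound $\log T^*(r)\le Cr^2$ follows from (2). For $p>2$, apply Proposition 1 to the norm $d^{1/2-1/p}\|\cdot\|_p$, for which $\rho\le C\sqrt d$. These two bounds prove part 3.

For the lower bounds, note that $T^*(r)$ is non-decreasing in $d$, because $\mathcal K\times\{0\}$ carries the same chain as $\mathcal K$.

**A scalar calculation.** Let $\phi(w)=|w|^p$, $q=Q(1)$ and $s(z)=\mathbf 1\{z>1\}-q$. For a scalar standard Gaussian $Z$, set

$$\beta=\mathbb E\phi''(Z)\in(0,\infty),\qquad\kappa=\mathbb E[\phi''(Z)s(Z)]=\tfrac12\operatorname{Cov}\big(\phi''(|Z|),\mathbf 1\{|Z|>1\}\big).$$

Since $p\ne2$, the function $\phi''$ is strictly monotone on $(0,\infty)$, so $\kappa\ne0$. For small $a>0$, define $b=-a\kappa/\beta$, $\mathcal I=[-aq,a(1-q)]$, and

$$g(z)=\min_{y\in\mathcal I}\,[\phi(z-y)+py],\qquad\Delta(z,\xi)=g(z+\xi)-\phi\big(z+\xi-b-as(z)\big).$$

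We claim that, uniformly for $|\xi|\le a+|b|$,

$$\mathbb E\Delta(Z,\xi)=\beta b\xi+\tfrac12\beta b^2+O(a^3).\tag{7}$$

Write $\Lambda(\xi)=\mathbb E\phi(Z+\xi-as(Z))$. Since $\phi'(1)=p$, the minimizer defining $g(Z+\xi)$ is $as(Z)$ unless $|Z-1|\le|\xi|+a$. That event has probability $O(a)$. On it, the objective has slope $O(a)$ on an interval of length $a$. As $\mathbb Es(Z)=0$, we obtain $\mathbb Eg(Z+\xi)=\Lambda(\xi)+O(a^3)$.

The functions $G_+(w)=\mathbb E[\phi(Z+w);Z>1]$ and $G_-(w)=\mathbb E\phi(Z+w)-G_+(w)$ are smooth near zero. For $\xi=O(a)$, Taylor expansion of $\Lambda(\xi)=G_+(\xi-a(1-q))+G_-(\xi+aq)$ gives

$$\Lambda(\xi)-\Lambda(0)=\tfrac12\beta\xi^2-a\kappa\xi+O(a^3).$$

Since $\mathbb E\Delta(Z,\xi)=\Lambda(\xi)-\Lambda(\xi-b)+O(a^3)$, this proves (7). Fix $a$ so small that the error in (7) is at most $\gamma=\beta b^2/32$. Note also that $|\Delta(z,\xi)|\le C(1+|z|^{p-1})$.

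**The needle.** Define

$$\mathcal S=\Big\{y\in\mathcal I^d:\sum_iy_i=0\Big\},\qquad\mathcal K_0=\operatorname{conv}\big((Rb\mathbf 1+\mathcal S)\cup(-Rb\mathbf 1-\mathcal S)\big).$$

Call $t(x)=\sum_ix_i/(bd)$ the *level* of $x$. The section at level $t\in[-R,R]$ is $tb\mathbf 1+\frac{R+t}{2R}\mathcal S-\frac{R-t}{2R}\mathcal S$. Its points satisfy $|x_i-tb|\le a$, and it is within $\ell_\infty$-Hausdorff distance $a(R-t)/R$ of $tb\mathbf 1+\mathcal S$.

For a noise vector $Z$ and a threshold $U\le\infty$, put

$$\mathcal G=\{i:|Z_i|\le U\},\qquad\Phi(x,m)=\frac1d\sum_{i\in\mathcal G}\phi(x_i+Z_i-m_i).$$

**Lemma 2.** *There are $\omega\in(0,1/2)$ and $U_0$ with the following property. Let $U_0\le U<\infty$, or let $U=\infty$ and $p\le3$. Suppose that $(1-\omega)R\le t_*\le R-1$, and that $x\in\mathcal K_0$ satisfies $-\frac14\le t(x)-t_*\le1$. With probability at least $1-5e^{-cd}$, where $c=c(p,U)$, some $m^+\in\mathcal K_0$ at level $t_*+1$ satisfies*

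$$\Phi(x,m)\ge\Phi(x,m^+)+\gamma\qquad\text{for all }m\in\mathcal K_0\text{ at level }t_*.$$

*Proof:* The vector $\xi=x-t_*b\mathbf 1$ has $|\xi_i|\le a+|b|$ and $\frac bd\sum_i\xi_i\ge-b^2/4$. By (7), $\frac1d\sum_i\mathbb E\Delta(Z_i,\xi_i)\ge7\gamma$. Take $U_0$ so large that truncation changes this mean by at most $\gamma$, and $4paQ(U_0)\le\gamma$. Write $\bar s=\frac1d\sum_is(Z_i)$. With the stated probability,

$$\frac1d\sum_{\mathcal G}\Delta(Z_i,\xi_i)\ge5\gamma,\qquad\frac1d\sum_{\mathcal G}|Z_i|^{p-1}\le\mathbb E|Z_1|^{p-1}+1,\qquad pa|\mathcal G^c|\le\gamma d,\qquad|\bar s|\le\omega.$$

For finite $U$ this follows from Hoeffding's inequality. For $U=\infty$ and $p\le3$, the summands are uniformly sub-exponential, and it follows from Bernstein's inequality.

All points below are within a constant $\ell_\infty$-distance of $x$. By the second bound, $\Phi(x,\cdot)$ is $C$-Lipschitz in $\ell_\infty$ there, with $C$ independent of $U$.

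Any $m\in\mathcal K_0$ at level $t_*$ is within $a\omega$ of $t_*b\mathbf 1+y$ for some $y\in\mathcal S$. Using $\phi(z-y_i)\ge g(z)-py_i$ and $|\sum_{\mathcal G}y_i|\le a|\mathcal G^c|$, we get

$$\Phi(x,m)\ge\frac1d\sum_{\mathcal G}g(Z_i+\xi_i)-\gamma-C\omega.$$

Since $q<1/2$, the vector with entries $\frac{aq}{q+\omega}(s(Z_i)-\bar s)$ belongs to $\mathcal S$. So some $m^+\in\mathcal K_0$ at level $t_*+1$ has $m_i^+=(t_*+1)b+as(Z_i)+O(\omega)$ for all $i$. It satisfies

$$\Phi(x,m^+)\le\frac1d\sum_{\mathcal G}\phi\big(Z_i+\xi_i-b-as(Z_i)\big)+C\omega.$$

The difference is at least $4\gamma-2C\omega$, which exceeds $\gamma$ for small $\omega$. ∎

**The case $p\le3$.** Take $\mathcal K=\mathcal K_0$, $U=\infty$ and $H=R-t$. Suppose $\frac54\le H(x)\le\omega R$, and apply Lemma 2 with $t_*=t(x)+\frac14$. On its event, $t(X_1)>t_*$. Otherwise the segment from the minimizer $X_1$ to $m^+$ would contain a point $m$ at level $t_*$ with $\Phi(x,m)\le\Phi(x,m^+)$, by convexity. Thus

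$$\mathbb P_x\big(H(X_1)\le H(x)-\tfrac14\big)\ge1-5e^{-cd}.\tag{8}$$

We also need a bound on jumps from an arbitrary state. Let $w=X_1-x$ have coordinate average $\bar w$, so that $|w_i-\bar w|\le2a$. Optimality of $X_1$ gives $\sum_i\phi'(Z_i-w_i)w_i\ge0$. Considering separately $|Z_i|\le|w_i|/2$ and its complement, we have

$$\phi'(Z_i-w_i)w_i\le2p|Z_i|^{p-1}|w_i|-p2^{1-p}|w_i|^p.$$

If $|\bar w|\ge4a$, then $|\bar w|/2\le|w_i|\le3|\bar w|/2$ for all $i$. Summing, and using $p-1\le2$, we obtain

$$|\bar w|^{p-1}\le\frac Cd\sum_i|Z_i|^{p-1}\le C\big(|Z|^2/d\big)^{(p-1)/2}.$$

In all cases, therefore, $|H(X_1)-H(x)|\le C(1+|Z|^2/d)$. For small $\lambda$, this implies $\mathbb E_xe^{2\lambda d|H(X_1)-H(x)|}\le e^{C\lambda d}$.

In the range of (8), Cauchy–Schwarz now gives

$$\mathbb E_xe^{\lambda d(H(X_1)-H(x))}\le e^{-\lambda d/4}+\big(5e^{-cd+C\lambda d}\big)^{1/2}\le1,$$

for a small fixed $\lambda$ and all $d\ge d_0$. When $H(x)<\frac54$, we have $\mathbb E_xe^{\lambda dH(X_1)}\le e^{C\lambda d}$. Lemma 1, with parameter $\lambda d$ and $h=\omega R$, yields $\log T_{mix}\ge cdR$ for $R\ge R_0$.

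The diameter of $\mathcal K_0$ is at most $C_1R\sqrt d$. Given $d\ge d_0$ and large $r$, use $d'=\min\{d,\lfloor(r/(C_1R_0))^2\rfloor\}$ coordinates and $R=r/(C_1\sqrt{d'})$. This gives $\log T^*(r)\ge cr\sqrt{d'}$. Theorem 2 covers $3\le d<d_0$. Part 2 follows, and so does part 1 for $p\le3$.

**The case $p>3$.** Take $R=1/\omega$, $t_*=R-1$ and $R_1=R|b|+a$, so that $\mathcal K_0\subset[-R_1,R_1]^d$. Let $\epsilon=8R_1Q(U)$, with $U\ge U_0$ finite and large enough that $\epsilon\le|b|/4$. Define the symmetric compact convex set

$$\mathcal K=\big\{x\in[-R_1,R_1]^d:\|x-x^\circ\|_1\le\epsilon d\text{ for some }x^\circ\in\mathcal K_0\big\}.$$

Let $x\in\mathcal K$ have $t(x)>t_*$. The corresponding $x^\circ$ satisfies the hypothesis of Lemma 2. With probability at least $1-6e^{-cd}$, the conclusion of that lemma holds for $x^\circ$, and $|\mathcal G^c|\le4Q(U)d$. We work on this event.

The sections of $\mathcal K_0$ are Lipschitz in the level, in $\ell_\infty$-Hausdorff distance. So every $m\in\mathcal K$ at level $t_*$ is within $\ell_1$-distance $C\epsilon d$ of a point of $\mathcal K_0$ at the same level. On the cube, $\Phi$ is $\ell_1$-Lipschitz in each argument, with constant $p(U+2R_1)^{p-1}/d$. Hence all such $m$ satisfy

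$$\Phi(x,m)\ge\Phi(x,m^+)+\gamma-C\epsilon(U+2R_1)^{p-1}>\Phi(x,m^+).\tag{9}$$

The last inequality holds for a large fixed $U$, because $Q(U)U^{p-1}\to0$.

Let $\tilde m$ agree with $m^+$ on $\mathcal G$ and with $X_1$ elsewhere. Then $\|\tilde m-m^+\|_1\le2R_1|\mathcal G^c|\le\epsilon d$, so $\tilde m\in\mathcal K$ and $t(\tilde m)>t_*$. Since $X_1$ is the nearest point and agrees with $\tilde m$ outside $\mathcal G$,

$$\Phi(x,X_1)\le\Phi(x,\tilde m)=\Phi(x,m^+).$$

If $t(X_1)\le t_*$, convexity along $[X_1,\tilde m]$ would contradict (9).

The chain therefore leaves $\{t>t_*\}$ with probability at most $6e^{-cd}$ per step. By (P3), this set has stationary mass at most $1/2$, so $T_{mix}\ge e^{cd}/24$. The diameter of $\mathcal K$ is at most $2R_1\sqrt d$. Using $\lfloor r^2/(2R_1+1)^2\rfloor$ coordinates proves part 1 for $p>3$. ∎
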